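\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\U}{\bm{U}}
\newcommand{\V}{\bm{V}}
\newcommand{\W}{\bm{W}}
\newcommand{\G}{\bm{G}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\bS}{\bm{S}}
\newcommand{\g}{\bm{g}}
\newcommand{\z}{\bm{z}}
\newcommand{\ub}{\bm{u}}
\newcommand{\x}{\bm{x}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\thb}{\bm{\theta}}
\newcommand{\pib}{\bm{\pi}}
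\newcommand{\rhb}{\bm{\rho}}
\newcommand{\mub}{\bm{\mu}}
\newcommand{\nub}{\bm{\nu}}
\newcommand{\elr}{\bm{\ell}^{\rhb}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Bcal}{\mathcal{B}}

\title{Non-Stationary Online Structured Prediction beyond Path Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In non-stationary online structured prediction, the learner's cumulative target loss is compared with the cumulative surrogate loss $F_T$ of a moving linear estimator. Sakaue, Bao, and Cao proved the bound $F_T+O(D(D+P_T))$, where $D$ is the diameter of the domain and $P_T$ is the comparator's path length. We replace it with $F_T+O(\Phi^2)$, where $\Phi=\int_\delta^\infty\sqrt{J(\varepsilon)}\,d\varepsilon$. Here $J(\varepsilon)$ is the number of switches needed to follow the comparator within distance $\varepsilon$, and $\delta>0$ depends only on the losses and their decoding. The new bound implies the old one up to an absolute constant, holds on unbounded domains, and has no explicit dependence on the horizon $T$. On some sequences it is $O(T^{2/3})$ while the previous algorithm suffers loss $\Omega(T)$. For comparators of norm at most $R$ and $p$-variation $Q_p$, a single algorithm has excess loss $O(R^{2-p}Q_p)$ for $p<2$, $O(Q_2\log^2R)$ for $p=2$, and $O(Q_p)$ for $p>2$. We prove matching lower bounds in all three regimes. The analysis applies chaining to the comparator path and uses the surrogate gap to remove the finest scales. It extends to convolutional Fenchel--Young losses and to classification with bandit feedback.
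\end{abstract}

\section{Introduction}\label{sec:intro}
Structured prediction covers supervised tasks with discrete outputs, such as classes, sets of tags, and rankings. In its online form, a learner repeatedly sees an input $\x_t$, commits to a prediction $\hat y_t$, and pays a target loss $\ell(\hat y_t,y_t)$ once the label $y_t$ is known. Efficient learners maintain a linear estimator $\W_t$, decode the score $\W_t\x_t$ into a prediction, and update $\W_t$ using a convex surrogate loss $L$.

With suitable randomized decoding, the expected target loss lies below the surrogate loss by an amount called the \emph{surrogate gap}. \citet{vdh20} showed that this gap can pay for the part of the regret of online gradient descent (OGD) that grows with time. \citet{sbc25} carried the idea over to non-stationary data. On a domain of diameter $D$, their main theorem gives, for all comparators $\U_1,\dots,\U_T$,
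\begin{equation}\label{eq:old}
 \sum_{t=1}^T\E[\ell(\hat y_t,y_t)]\le F_T+\frac{MD}{\alpha}\Bigl(\frac D2+P_T\Bigr),
 \qquad F_T=\sum_{t=1}^TL(\U_t\x_t,y_t),\quad P_T=\sum_{t=2}^T\norm{\U_t-\U_{t-1}},
\end{equation}
where $\alpha$ and $M$ are constants of the losses. They also proved an $\Omega(F_T+P_T)$ lower bound for constant $D$.

The bound \eqref{eq:old} charges the full diameter for every unit of movement, even if the comparator only oscillates in a small region. Suppose that the inputs have a weak feature whose effect rarely changes and a strong feature whose effect changes often. The first needs a large weight, which makes $D$ large. The second makes $P_T$ large. The two difficulties are unrelated, yet \eqref{eq:old} multiplies them. Which property of the comparator path, then, determines the cost of tracking it?

\subsection{Our Contribution}
We measure the path separately at every scale. Let $J(\varepsilon)$ be the least number of switches of a sequence that starts at the learner's initial point $\U_0$ and stays within distance $\varepsilon$ of $\U_1,\dots,\U_T$. Under the hypotheses of \eqref{eq:old}, with the bounded-domain assumption removed, we give an efficient learner such that
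\begin{equation}\label{eq:new}
 \sum_{t=1}^T\E[\ell(\hat y_t,y_t)]\le F_T+O\Bigl(\frac M\alpha\,\Phi_\delta^2\Bigr),
 \qquad \Phi_\delta=\int_\delta^\infty\sqrt{J(\varepsilon)}\,d\varepsilon,
\end{equation}
for all $T$ and all comparators. The hidden constant is absolute, and $\delta>0$ does not depend on $T$ or the comparator. We call $\Phi_\delta$ the \emph{switching integral}.

Let $R=\max_t\norm{\U_t-\U_0}$. We always have $\Phi_\delta^2\le4R(R+P_T)$, so \eqref{eq:new} contains \eqref{eq:old} up to a constant factor, with the comparator's own radius in place of $D$. The path length corresponds to the case $p=1$ of the \emph{$p$-variation}
\[
 Q_p=\max_{0\le t_0<t_1<\dots<t_m\le T}\ \sum_{i=1}^m\norm{\U_{t_i}-\U_{t_{i-1}}}^p ,
\]
and \eqref{eq:new} gives the optimal bound for every $p\ge1$ at once (Table~\ref{tab:rates}).

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
 & $p=1$ & $1<p<2$ & $p=2$ & $p>2$\\
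\midrule
\citet{sbc25}, diameter $D$ & $O(D^2+DQ_1)$ & -- & -- & --\\
Upper bound (Theorem~\ref{thm:main}) & $O(RQ_1)$ & $O(R^{2-p}Q_p)$ & $O(Q_2\log^2R)$ & $O(Q_p)$\\
Lower bound (Theorem~\ref{thm:lb-var}) & $\Omega(RQ_1)$ & $\Omega(R^{2-p}Q_p)$ & $\Omega(Q_2\log^2R)$ & $\Omega(Q_p)$\\
\bottomrule
\end{tabular}
\caption{Cumulative target loss in excess of $F_T$, for $R\ge4$. Constants depend on $p$ and the losses.}
\label{tab:rates}
\end{table}

Our results are the following.
\begin{itemize}
\item We prove \eqref{eq:new} for a learner that knows nothing about $T$ or the comparator. We exhibit sequences on which its loss is $O(T^{2/3})$ while the bound \eqref{eq:old}, or the actual loss of the algorithm behind it, is $\Omega(T)$ (Section~\ref{sec:main}).
\item We obtain the same improvement for convolutional Fenchel--Young losses. We also give a bound for multiclass classification with bandit feedback, a direction left open by \citet{sbc25} (Section~\ref{sec:general}).
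\item We show that the integral in \eqref{eq:new} is necessary for every function $J$, apart from the value of its constant lower limit, and that all rates in Table~\ref{tab:rates} are tight (Section~\ref{sec:lower}).
\end{itemize}

\subsection{Related Work}
\textbf{Online classification and structured prediction.}\quad
The surrogate-gap technique of \citet{vdh20} was extended to structured outputs by \citet{sbto24} and to further feedback models by \citet{vdh21} and \citet{shib25}. These papers use a fixed comparator. The closest work is \citet{sbc25}, whose setting and lemmas on convolutional losses we use. The earlier tracking bounds of \citet{ksw04} and \citet{ccg07} for Perceptron-type classifiers also contain a product of norm and path length. \citet{brg24} study a different regret in non-stationary structured prediction, with bounds that involve $T$.

\textbf{Dynamic regret bounds.}\quad
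Path-length bounds go back to \citet{hw01} and \citet{zin03}. \citet{zlz18} obtained the optimal rate on bounded domains, and \citet{zhao24} gave problem-dependent versions. On unbounded domains, \citet{jc22,jc23} and \citet{zhao26} adapt to $R^2+RP_T$ at the price of logarithmic factors in $T$. The Haar-wavelet methods of \citet{zcp23} and \citet{jo24} go beyond path length. The latter paper shows that a bound in terms of the sum of squared consecutive increments is unattainable, and gives one in terms of squared differences of dyadic block averages. At each block length these differences sum to at most $Q_2$ by Jensen's inequality. Combining that method with the surrogate gap would therefore give an excess loss of $1+Q_2$ times logarithmic factors that grow with $T$. This is the strongest comparable guarantee we know how to derive from earlier work. Our bound removes the horizon, identifies the necessary overhead as $\log^2R$, and ignores movement below a constant scale.

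\textbf{Chaining and switching approximations.}\quad
The form of $\Phi_\delta$ comes from the entropy integral of \citet{dud67}. Chaining and related multiscale methods have been used in online regression \citep{gg15,lgw25}. Counting $\varepsilon$-jumps and expanding a path of bounded $p$-variation into step functions are classical devices in analysis \citep{lep76,px88,hhk09}. Recently, \citet{wang26a} and \citet{wang26b} derived optimal path-length bounds from switching and interval regret on an enlarged ball. Like the former, we use the fact that linear regret bounds can be averaged over piecewise-constant comparators.

\section{Preliminaries}
Let $[n]=\{1,\dots,n\}$. We write $\Hcal$ for the space of matrices that map inputs to $\R^d$, and $\norm{\cdot}$ for the Euclidean or Frobenius norm. The projection onto a closed convex set $\mathcal K$ is $\Pi_{\mathcal K}$.

\subsection{Problem Setting}\label{sec:setting}
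We follow \citet{sbc25}, except that the domain may be unbounded.

\textbf{Target loss.}\quad
The label set $\Ycal$ and the prediction set $\hat\Ycal$ are finite. The target loss $\ell\ge0$ satisfies $\min_{\hat y}\ell(\hat y,y)=0$ for each $y$, and $\ell_{\min}$ denotes its smallest positive value. It has a decomposition
\begin{equation}\label{eq:decomp}
 \ell(\hat y,y)=\ip{\rhb(y),\elr(\hat y)}+c(y),\qquad \rhb(y),\elr(\hat y)\in\R^d ,
\end{equation}
which always exists with $d=|\Ycal|$ and often with much smaller $d$.

\textbf{Surrogate loss and protocol.}\quad
The surrogate loss $L\colon\R^d\times\Ycal\to\R_{\ge0}$ is convex in the score. A decoder maps a score $\thb$ to a distribution $\pib(\thb)$ on $\hat\Ycal$, and we put $\bar\ell(\thb,y)=\E_{\hat y\sim\pib(\thb)}[\ell(\hat y,y)]$. Estimators lie in a closed convex set $\Wcal\subseteq\Hcal$, in which the learner fixes a point $\U_0$. In round $t$, the environment chooses $(\x_t,y_t)$ with $\norm{\x_t}\le1$, possibly depending on the past. The learner picks $\W_t\in\Wcal$, draws $\hat y_t\sim\pib(\W_t\x_t)$, and observes $y_t$. We abbreviate $L_t(\W)=L(\W\x_t,y_t)$ and $\bar\ell_t=\bar\ell(\W_t\x_t,y_t)$.

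\subsection{Switching Integral}
\begin{definition}
For $\U_1,\dots,\U_T\in\Hcal$ and $\varepsilon>0$, let $J(\varepsilon)$ be the minimum of $|\{t\in[T]:\V_t\ne\V_{t-1}\}|$ over all $\V_0,\dots,\V_T\in\Hcal$ with $\V_0=\U_0$ and $\max_t\norm{\V_t-\U_t}\le\varepsilon$. For $\delta\ge0$, let $\Phi_\delta=\int_\delta^\infty\sqrt{J(\varepsilon)}\,d\varepsilon$.
\end{definition}
The function $J$ is non-increasing, is at most $T$, and vanishes exactly for $\varepsilon\ge R$. In particular, $\Phi_\delta=0$ if $R\le\delta$. A fixed comparator $\U$ has $\Phi_0=\norm{\U-\U_0}$.

\begin{lemma}\label{lem:var}
For $p\ge1$ we have $J(\varepsilon)\le Q_p/\varepsilon^p$. Consequently, for $R>\delta$,
\[
 \Phi_\delta^2\le
 \begin{cases}
 4(2-p)^{-2}R^{2-p}Q_p & \text{if } 1\le p<2,\\
 Q_2\ln^2(R/\delta) & \text{if } p=2 \text{ and } \delta>0,\\
 4(p-2)^{-2}\delta^{2-p}Q_p & \text{if } p>2 \text{ and } \delta>0.
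 \end{cases}
\]
In particular, $\Phi_\delta^2\le4R(R+P_T)$ for all $\delta\ge0$.
\end{lemma}
\begin{proof}
Keep $\V_t=\V_{t-1}$ if $\norm{\U_t-\V_{t-1}}\le\varepsilon$, and set $\V_t=\U_t$ otherwise. The switching times, preceded by $0$, form a subsequence along which every increment of $\U$ exceeds $\varepsilon$. Hence $\varepsilon^pJ(\varepsilon)\le Q_p$ and $\Phi_\delta\le\sqrt{Q_p}\int_\delta^R\varepsilon^{-p/2}d\varepsilon$. The last claim follows from $Q_1\le R+P_T$.
\end{proof}

\subsection{Switching Regret on the Unit Ball}
A sequence has \emph{at most $m$ pieces} if its index set splits into at most $m$ intervals on which it is constant. We need a version of the learning-rate ensemble of \citet{zlz18} that requires neither the horizon nor a gradient bound. Appendix~\ref{app:ball} proves it with standard tools.

\begin{proposition}\label{prop:ball}
There is a deterministic online algorithm $\Bcal$ that outputs $\z_t$ in the unit ball of $\Hcal$ before seeing $\g_t\in\Hcal$, with the following guarantee. For every $n$ and every sequence $\ub_1,\dots,\ub_n$ in the unit ball with at most $m$ pieces,
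\[
 \sum_{t=1}^n\ip{\g_t,\z_t-\ub_t}\le8\Bigl(m\sum_{t=1}^n\norm{\g_t}^2\Bigr)^{1/2}.
\]
Round $t$ takes $O(1+\log t)$ vector operations in $\Hcal$.
\end{proposition}

\section{``Small-Surrogate-Loss + Switching-Integral'' Bound via Surrogate Gap}\label{sec:main}
We first show that the surrogate gap can pay for a term linear in the gradient norm, in addition to the usual quadratic term. We then bound the linear dynamic regret by these two terms and $\Phi_\delta^2$.

\subsection{Decoding with a First-Order Gap}
The hypotheses behind \eqref{eq:old} are the following \citep[Assumptions 3.2 and 3.3]{sbc25}. They cover, for example, classification with the logistic or smooth hinge loss.

\begin{assumption}\label{as:gap}
There are $\alpha\in(0,1)$ and $M>0$ such that
(i) some decoder satisfies $\bar\ell(\thb,y)\le(1-\alpha)L(\thb,y)$ for all $\thb$ and $y$, and
(ii) for all $t$ and $\W\in\Wcal$, a subgradient $\G_t(\W)\in\partial L_t(\W)$ with $\norm{\G_t(\W)}^2\le2ML_t(\W)$ is available.
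\end{assumption}

Our analysis uses them only through the next condition, which constrains only rounds with positive expected target loss.

\begin{definition}\label{def:gap}
Let $\eta>0$ and $\delta\ge0$. A decoder and a choice of subgradients have an \emph{$(\eta,\delta)$-gap} if, for all $t$ and $\W\in\Wcal$ with $\bar\ell(\W\x_t,y_t)>0$,
\[
 L_t(\W)-\bar\ell(\W\x_t,y_t)\ge\frac\eta2\norm{\G_t(\W)}^2+2\delta\norm{\G_t(\W)}.
\]
\end{definition}

\begin{lemma}\label{lem:prune}
Under Assumption~\ref{as:gap}, the given decoder has an $(\alpha/M,0)$-gap. A pruned version of it has an $(\eta,\delta)$-gap with
\[
 \eta=\frac{\alpha}{4M},\qquad \delta=\frac{\alpha}{16}\sqrt{\frac{\alpha\,\ell_{\min}}{(d+1)M}} .
\]
\end{lemma}
\begin{proof}
Fix $t$ and $\W$, and write $L$, $\bar\ell$, and $\G$ for the corresponding values. The first claim follows from $L-\bar\ell\ge\alpha L\ge\frac{\alpha}{2M}\norm{\G}^2$.

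By \eqref{eq:decomp}, the expected target losses depend on $\pib(\thb)$ only through the mean of $\elr(\hat y)\in\R^d$. By Carath\'eodory's theorem we may therefore assume that $\pib(\thb)$ has at most $d+1$ atoms. Delete all atoms of mass below $\frac{\alpha}{2(d+1)}$ and renormalize. At most $\alpha/2$ of the mass is deleted, so the new expected loss $\bar\ell'$ satisfies
\[
 \bar\ell'\le\frac{1-\alpha}{1-\alpha/2}\,L\le\Bigl(1-\frac\alpha2\Bigr)L .
\]
If $\bar\ell'>0$, some surviving atom has positive loss, and so $L\ge\bar\ell\ge\ell_0:=\frac{\alpha\ell_{\min}}{2(d+1)}$. In that case
\[
 L-\bar\ell'\ge\frac\alpha4L+\frac\alpha4\sqrt{\ell_0L}
 \ge\frac{\alpha}{8M}\norm{\G}^2+\frac\alpha4\sqrt{\frac{\ell_0}{2M}}\,\norm{\G}
 =\frac\eta2\norm{\G}^2+2\delta\norm{\G}.\qedhere
\]
\end{proof}

\subsection{Chaining along the Comparator Path}
Algorithm~\ref{alg:lin} is a learner for linear losses on all of $\Hcal$. Its output adds an unconstrained OGD iterate to a rescaled output of $\Bcal$, and both parts restart when the accumulated gradients outgrow the current scale. Growing radii, sums of iterates, and restarts have appeared in parameter-free learning \citep{cut19a,cut19b,mk20}. In our analysis, the OGD part is never compared with $\U_t$. It supplies a negative term that pays for overestimating the radius, and this avoids logarithmic factors.

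\begin{algorithm}[h]
\caption{Linear learner with parameter $\eta>0$}\label{alg:lin}
\begin{algorithmic}[1]
\State Set $b\gets0$, $\bS\gets\bm0$, $v\gets0$, and start $\Bcal$.
\For{$t=1,2,\dots$}
 \State Get $\z_t$ from $\Bcal$ and output $\Z_t=\U_0-\frac\eta2\bS+\frac{\eta b}{64}\z_t$.
 \State Receive $\g_t$ and pass it to $\Bcal$. Set $\bS\gets\bS+\g_t$ and $v\gets v+\norm{\g_t}^2$.
 \If{$\sqrt{v+\norm{\bS}^2}>2b$}
  \State Set $b\gets\sqrt{v+\norm{\bS}^2}$. Then set $\bS\gets\bm0$, $v\gets0$, and restart $\Bcal$.
 \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

From now on $C=1536\cdot108<2\cdot10^5$. We have not optimized this constant.

\begin{lemma}\label{lem:lin}
For every $T$, all $\g_1,\dots,\g_T,\U_1,\dots,\U_T\in\Hcal$, and every $\delta\ge0$, Algorithm~\ref{alg:lin} satisfies
\[
 \sum_{t=1}^T\ip{\g_t,\Z_t-\U_t}\le\frac{C}{\eta}\Phi_\delta^2+\sum_{t=1}^T\Bigl(\frac\eta2\norm{\g_t}^2+2\delta\norm{\g_t}\Bigr).
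\]
\end{lemma}
\begin{proof}
By translation, assume $\U_0=\bm0$. The algorithm does not depend on $\delta$, so the case $\delta=0$ follows by taking a limit. Let $\delta>0$.

\emph{Step 1: decomposing the comparator.}
For $k\ge1$, put $\varepsilon_k=2^k\delta$ and let $(\V^k_t)_t$ attain $J(\varepsilon_k)$. Below, $k$ ranges over the finitely many indices with $\varepsilon_k<R$. For these $J(\varepsilon_k)\ge1$, while all later sequences $\V^k$ are zero. Define
\[
 a_k=3\varepsilon_k,\qquad \ub^k_t=\frac{\V^k_t-\V^{k+1}_t}{a_k},\qquad m_k=3J(\varepsilon_k),\qquad \Psi=\sum_ka_k\sqrt{m_k}.
\]
Then $\norm{\ub^k_t}\le1$, and $\ub^k$ has at most $1+J(\varepsilon_k)+J(\varepsilon_{k+1})\le m_k$ pieces. Moreover, $\V^1_t=\sum_ka_k\ub^k_t$ and $\norm{\V^1_t-\U_t}\le2\delta$. Since $J$ is non-increasing, $\varepsilon_k\sqrt{J(\varepsilon_k)}\le2\int_{\varepsilon_k/2}^{\varepsilon_k}\sqrt{J(\varepsilon)}\,d\varepsilon$, which gives $\Psi^2\le108\,\Phi_\delta^2$. It therefore suffices to prove
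\begin{equation}\label{eq:goal}
 \sum_{t=1}^T\ip{\g_t,\Z_t-\V^1_t}\le\frac{1536}{\eta}\Psi^2+\frac\eta2\sum_{t=1}^T\norm{\g_t}^2 .
\end{equation}

\emph{Step 2: epochs.}
The restarts split $[T]$ into nonempty intervals $I_1,\dots,I_q$. Let $b_j$ be the value of $b$ used in $I_j$, and put
\[
 r_j=\frac{\eta b_j}{64},\qquad
 \beta_j=\Bigl(\sum_{t\in I_j}\norm{\g_t}^2+\Bigl\lVert\sum_{t\in I_j}\g_t\Bigr\rVert^2\Bigr)^{1/2},\qquad
 B=\Bigl(\sum_{j=1}^q\beta_j^2\Bigr)^{1/2} .
\]
We have $b_1=0$ and $b_{j+1}=\beta_j>2b_j$ for $j<q$. Thus $\sum_{i<j}\beta_i\le\beta_j$ for $j<q$, and expanding the square gives $(\sum_{j<q}\beta_j)^2\le3\sum_{j<q}\beta_j^2$. The Cauchy--Schwarz inequality now yields
\begin{equation}\label{eq:epochs}
 \sum_{j=1}^q\beta_j\le2B,\qquad \sum_{j=1}^qb_j\beta_j\le B^2 .
\end{equation}
For $t\in I_j$, let $\bS_t=\sum_{s\in I_j,\,s<t}\g_s$, so that $\Z_t=-\frac\eta2\bS_t+r_j\z_t$. From $2\sum_{t\in I_j}\ip{\g_t,\bS_t}=\beta_j^2-2\sum_{t\in I_j}\norm{\g_t}^2$ we obtain
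\begin{equation}\label{eq:negative}
 \sum_{t=1}^T\Bigl\langle\g_t,-\frac\eta2\bS_t\Bigr\rangle=\frac\eta2\sum_{t=1}^T\norm{\g_t}^2-\frac\eta4B^2 .
\end{equation}

\emph{Step 3: regret within an epoch.}
Say that scale $k$ is \emph{covered} in epoch $j$ if $2a_k\le r_j$. Because the $a_k$ double, the sum $A_j$ of the covered $a_k$ is at most $r_j$. For $t\in I_j$, write
\[
 r_j\z_t-\V^1_t=\sum_{k\text{ covered}}a_k(\z_t-\ub^k_t)+(r_j-A_j)\z_t-\sum_{k\text{ uncovered}}a_k\ub^k_t ,
\]
take the inner product with $\g_t$, and sum over $I_j$. Proposition~\ref{prop:ball} holds for all comparators simultaneously. It bounds the contribution of a covered scale by $8a_k\sqrt{m_k}\,\beta_j$. With the zero comparator, it bounds the contribution of the middle term by $8r_j\beta_j$.

Now take an uncovered scale. No restart occurs before the last round of $I_j$, so $\norm{\bS_t}\le2b_j$ for all $t\in I_j$. Hence the sum of the $\g_t$ over any subinterval of $I_j$ that omits the last round has norm at most $4b_j$. In the last round, $\norm{\g_t}\le\beta_j$. Summing over the pieces of $\ub^k$ shows that this scale contributes at most $a_k(4m_kb_j+\beta_j)$. Altogether,
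\begin{equation}\label{eq:one-epoch}
 \sum_{t\in I_j}\ip{\g_t,r_j\z_t-\V^1_t}\le8(\Psi+r_j)\beta_j+4b_j\sum_{k\text{ uncovered}}a_km_k .
\end{equation}

\emph{Step 4: summing over epochs.}
Scale $k$ is uncovered only when $b_j<128a_k/\eta$. Since $b_{j+1}>2b_j$, these values of $b_j$ add up to at most $256a_k/\eta$. The last terms of \eqref{eq:one-epoch} therefore total at most $\frac{1024}\eta\sum_ka_k^2m_k\le\frac{1024}\eta\Psi^2$. By \eqref{eq:epochs}, the first terms total at most $16\Psi B+\frac\eta8B^2$. Adding \eqref{eq:negative}, we get
\[
 \sum_{t=1}^T\ip{\g_t,\Z_t-\V^1_t}\le\frac\eta2\sum_{t=1}^T\norm{\g_t}^2+\frac{1024}\eta\Psi^2+16\Psi B-\frac\eta8B^2 .
\]
The last two terms together are at most $512\Psi^2/\eta$, which proves \eqref{eq:goal}.
\end{proof}

\subsection{Main Result}\label{sec:result}
Our learner runs Algorithm~\ref{alg:lin} as follows. In round $t$, it sets $\W_t=\Pi_\Wcal(\Z_t)$ and draws $\hat y_t\sim\pib(\W_t\x_t)$. After observing $y_t$, it computes
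\begin{equation}\label{eq:feed}
 \G_t=\begin{cases}\G_t(\W_t)&\text{if }\bar\ell_t>0,\\ \bm0&\text{if }\bar\ell_t=0,\end{cases}
 \qquad
 \g_t=\G_t-\min\{\ip{\G_t,\nub_t},0\}\,\nub_t ,
\end{equation}
where $\nub_t$ is the unit vector in the direction $\Z_t-\W_t$, or zero if $\Z_t=\W_t$. It then feeds $\g_t$ to Algorithm~\ref{alg:lin}. The first rule is the Perceptron's practice of ignoring error-free rounds. The second is the constraint reduction of \citet{co18} in the form given by \citet{cut20}.

\begin{theorem}\label{thm:main}
Suppose that the decoder has an $(\eta,\delta)$-gap, and run the learner above with parameter $\eta$. For every $T$, every data sequence, and all $\U_1,\dots,\U_T\in\Wcal$,
\[
 \sum_{t=1}^T\E_{\hat y_t\sim\pib(\W_t\x_t)}[\ell(\hat y_t,y_t)]\le F_T+\frac C\eta\Bigl(\int_\delta^\infty\sqrt{J(\varepsilon)}\,d\varepsilon\Bigr)^2 .
\]
In particular, under Assumption~\ref{as:gap}, the bound $F_T+\frac{CM}\alpha\Phi_0^2$ holds with the given decoder, and $F_T+\frac{4CM}\alpha\Phi_\delta^2$ holds with the pruned decoder and the $\delta>0$ of Lemma~\ref{lem:prune}.
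\end{theorem}
\begin{proof}
We first check that
\begin{equation}\label{eq:reduction}
 \norm{\g_t}\le\norm{\G_t}\qquad\text{and}\qquad\ip{\G_t,\W_t-\U_t}\le\ip{\g_t,\Z_t-\U_t}.
\end{equation}
If $\ip{\G_t,\nub_t}\ge0$, then $\g_t=\G_t$ and $\ip{\G_t,\Z_t-\W_t}\ge0$, so both claims hold. Otherwise, $\g_t$ is the projection of $\G_t$ onto the orthogonal complement of $\nub_t$. This gives the first claim, and also
\[
 \ip{\g_t,\Z_t-\U_t}=\ip{\g_t,\W_t-\U_t}=\ip{\G_t,\W_t-\U_t}+|\ip{\G_t,\nub_t}|\,\ip{\nub_t,\W_t-\U_t}.
\]
The last inner product is nonnegative because $\W_t=\Pi_\Wcal(\Z_t)$ and $\U_t\in\Wcal$.

Next, every round satisfies
\begin{equation}\label{eq:round}
 \bar\ell_t\le L_t(\U_t)+\ip{\G_t,\W_t-\U_t}-\frac\eta2\norm{\G_t}^2-2\delta\norm{\G_t}.
\end{equation}
If $\bar\ell_t=0$, this says that $L_t(\U_t)\ge0$. If $\bar\ell_t>0$, it follows from Definition~\ref{def:gap} and convexity. Summing \eqref{eq:round} over $t$ and applying \eqref{eq:reduction} and Lemma~\ref{lem:lin} proves the bound. The last sentence follows from Lemma~\ref{lem:prune}.
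\end{proof}

With Lemma~\ref{lem:var}, the theorem gives all upper bounds in Table~\ref{tab:rates} for the same run of the learner. Besides decoding and testing whether $\bar\ell_t>0$, round $t$ uses one subgradient, one projection onto $\Wcal$, and $O(1+\log t)$ vector operations.

On a domain of diameter $D$, the better constant in \eqref{eq:old} can be kept as well, by adding iterates as in \citet{cut19b}. Fix $\gamma\in(0,1)$ and run Algorithm~\ref{alg:lin} with parameter $\gamma\eta$. Let $\bm O_t$ be OGD on $\Wcal$ with gradients $\g_t$, learning rate $(1-\gamma)\eta$, and starting point $\U_0$. Use $\Z_t+\bm O_t-\U_0$ in place of $\Z_t$. Its difference from $\U_t$ equals both $(\Z_t-\U_t)+(\bm O_t-\U_0)$ and $(\Z_t-\U_0)+(\bm O_t-\U_t)$. Against $\U_0$, each learner's regret is at most its share of $\frac\eta2\sum_t\norm{\g_t}^2$. Against $(\U_t)_t$, OGD pays an additional $D(D/2+P_T)/((1-\gamma)\eta)$ \citep[Proposition~2.4]{sbc25}. The same proof therefore gives
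\[
 \sum_{t=1}^T\bar\ell_t\le F_T+\min\Bigl\{\frac{C\Phi_\delta^2}{\gamma\eta},\ \frac{D(D/2+P_T)}{(1-\gamma)\eta}\Bigr\}.
\]
For $(\eta,\delta)=(\alpha/M,0)$, the second entry is the excess term of \eqref{eq:old} divided by $1-\gamma$.

\subsection{Separation from Path-Length Bounds}\label{sec:sep}
Our examples and lower bounds use the following \emph{binary problem}. Labels are $\pm1$, the target loss is the 0-1 loss, scores are scalars, and $\U_0=\bm0$. We identify estimators with vectors. The surrogate is the smooth hinge loss $L(\theta,y)=h(y\theta)$, where $h(z)=1-2z$ for $z\le0$ and $h(z)=\max\{1-z,0\}^2$ for $z>0$.

Consider the decoder that predicts the sign of $\theta$ if $|\theta|\ge1/4$ and flips a fair coin otherwise. Whenever $\bar\ell>0$, either $\bar\ell=1/2$ and $L\ge9/16$, or $\bar\ell=1$ and $L\ge3/2$. Since $(h')^2\le4h$, Assumption~\ref{as:gap} holds with $\alpha=1/9$ and $M=2$. Since $|h'|\le2$, the decoder also has a $(1/64,1/128)$-gap. On $\Wcal=\Hcal$, our learner thus makes at most
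\begin{equation}\label{eq:binary}
 F_T+64C\,\Phi_{1/128}^2
\end{equation}
mistakes in expectation.

\begin{proposition}\label{prop:sep}
Consider the binary problem with inputs in $\R^2$.
\begin{enumerate}
\item For every integer $n\ge1$, there is a data sequence of length $T=4n^3$ on which some comparator has $F_T=0$ and $\Phi_0^2\le8n^2$, whereas every comparator has $F_T+P_T\max_{s,t\in[T]}\norm{\U_s-\U_t}\ge T/16$.
\item Run OGD from the origin on a centered ball of any radius in $(0,\infty]$. Use any decoder satisfying Assumption~\ref{as:gap}(i) and any deterministic rule for learning rates with $0<\eta_t\le2(L_t(\W_t)-\bar\ell_t)/\norm{\nabla L_t(\W_t)}^2$. For every $T$, there is a data sequence on which $\sum_t\bar\ell_t\ge\alpha T/2$, while some comparator in $\R^2$ has $F_T=0$ and $\Phi_0^2=O(T^{2/3}/\alpha)$.
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:sep}. On both sequences, \eqref{eq:binary} is $O(T^{2/3})$ for fixed $\alpha$. The first part shows that \eqref{eq:old} can remain linear in $T$ even when the domain and comparator are chosen in hindsight. The second part covers the constant and Polyak-style learning rates of \citet{sbc25}.

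\section{Extensions to More General Settings}\label{sec:general}
\subsection{Convolutional Fenchel--Young Loss}
For tasks such as ranking with the NDCG loss, \citet[Theorem~4.5]{sbc25} prove the bound $F_T+\frac D\lambda(\frac D2+P_T)$ using the following surrogate loss of \citet{cao25}. Let $\Omega$ be closed and $\lambda$-strongly convex, with domain $\operatorname{conv}\{\rhb(y):y\in\Ycal\}$. Put $\Omega_\tau(\mub)=\Omega(\mub)-\min_{\hat y}\ip{\mub,\elr(\hat y)}$ and
\[
 L(\thb,y)=\Omega_\tau^*(\thb)+\Omega_\tau(\rhb(y))-\ip{\thb,\rhb(y)},
\]
where $*$ denotes convex conjugation. The decoder $\pib(\thb)$ minimizes $\Omega^*(\thb+\E_{\hat y\sim\pib}[\elr(\hat y)])$ over distributions $\pib$ on $\hat\Ycal$. Let $\mub=\nabla\Omega^*(\thb+\E_{\hat y\sim\pib(\thb)}[\elr(\hat y)])$. We use two known facts, valid for all $\thb$ and $y$:
\begin{equation}\label{eq:cfy}
 \nabla L(\thb,y)=\mub-\rhb(y),\qquad L(\thb,y)-\bar\ell(\thb,y)\ge\frac\lambda2\norm{\mub-\rhb(y)}^2 .
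\end{equation}
The first is from \citet[Lemma~12]{cao25}, and the second is from \citet[Lemmas~4.3 and~4.4]{sbc25}. This decoder has a first-order gap without any pruning.

\begin{theorem}\label{thm:cfy}
Let $\Delta=\max_{\hat y,\hat y'}\norm{\elr(\hat y)-\elr(\hat y')}$ and $\delta=\lambda\ell_{\min}/(8\Delta)$. With the loss and decoder above, the learner of Section~\ref{sec:result} with $\eta=\lambda/2$ satisfies, for all $T$ and $\U_1,\dots,\U_T\in\Wcal$,
\[
 \sum_{t=1}^T\bar\ell_t\le F_T+\frac{2C}\lambda\Phi_\delta^2 .
\]
\end{theorem}
\begin{proof}
By first-order optimality on the simplex, every $\hat y$ in the support of $\pib(\thb)$ minimizes $\ip{\mub,\elr(\hat y)}$. Suppose that $\bar\ell(\thb,y)>0$. Take $\hat y$ in the support with $\ell(\hat y,y)>0$, and take $\hat y'$ with $\ell(\hat y',y)=0$. Then
\[
 \ell_{\min}\le\ip{\rhb(y),\elr(\hat y)-\elr(\hat y')}\le\ip{\rhb(y)-\mub,\elr(\hat y)-\elr(\hat y')}\le\Delta\norm{\mub-\rhb(y)} .
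\]
For $\thb=\W\x$ with $\norm{\x}\le1$, the gradient in $\W$ is $\G=(\mub-\rhb(y))\x^\top$, so $\norm{\G}\le\norm{\mub-\rhb(y)}$. Splitting the lower bound in \eqref{eq:cfy} into two halves gives
\[
 L(\thb,y)-\bar\ell(\thb,y)\ge\frac\lambda4\norm{\G}^2+\frac{\lambda\ell_{\min}}{4\Delta}\norm{\G}.
\]
This is a $(\lambda/2,\delta)$-gap, and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Bandit Feedback}
Consider $K$-class classification with the 0-1 loss, where the learner only observes whether $\hat y_t=y_t$. Lemma~\ref{lem:lin} needs no gradient bound, so it combines directly with uniform exploration and importance weighting \citep{kst08,vdh21}. Fix $\gamma\in(0,1]$. Draw $\hat y_t$ from the mixture $\tilde\pib_t$ that puts weight $1-\gamma$ on $\pib(\W_t\x_t)$ and weight $\gamma$ on the uniform distribution. When forming $\g_t$ in \eqref{eq:feed}, replace $\G_t$ with $\hat\G_t=\mathbf 1\{\hat y_t=y_t\}\G_t/\tilde\pi_t(y_t)$, which the feedback determines. Run Algorithm~\ref{alg:lin} with parameter $\gamma\eta/K$.

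\begin{theorem}
Suppose that the decoder has an $(\eta,\delta)$-gap. For all data and comparator sequences fixed in advance,
\[
 \E\Bigl[\sum_{t=1}^T\ell(\hat y_t,y_t)\Bigr]\le F_T+\gamma T+\frac{CK}{\gamma\eta}\Phi_\delta^2 .
\]
\end{theorem}
\begin{proof}
By \eqref{eq:reduction} for $\hat\G_t$ and Lemma~\ref{lem:lin}, every realization satisfies
\[
 \sum_{t=1}^T\Bigl(\ip{\hat\G_t,\W_t-\U_t}-\frac{\gamma\eta}{2K}\norm{\hat\G_t}^2-2\delta\norm{\hat\G_t}\Bigr)\le\frac{CK}{\gamma\eta}\Phi_\delta^2 .
\]
Conditionally on the past, $\E[\hat\G_t]=\G_t$, $\E\norm{\hat\G_t}=\norm{\G_t}$, and $\E\norm{\hat\G_t}^2\le\frac K\gamma\norm{\G_t}^2$. The conditional mistake probability is at most $\bar\ell_t+\gamma$. Taking expectations and using \eqref{eq:round} completes the proof.
\end{proof}
For $T\ge K/\eta$, the choice $\gamma=\sqrt{K/(\eta T)}$ gives excess loss $O((1+\Phi_\delta^2)\sqrt{KT/\eta})$. If a positive bound $\bar\Phi\ge\Phi_\delta$ is known, tuning $\gamma$ gives $O(\bar\Phi\sqrt{KT/\eta})$.

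\section{Lower Bounds}\label{sec:lower}
We return to the binary problem of Section~\ref{sec:sep}, now with inputs of arbitrary finite dimension. Both lower bounds hold for randomized learners that know the stated parameters, and both use comparators with $F_T=0$. They are proved in Appendix~\ref{app:lower}. The first shows that the scales must be combined as in the switching integral.

\begin{theorem}\label{thm:lb-profile}
Let $\bar J\colon(0,\infty)\to\{0,1,2,\dots\}$ be non-increasing and eventually zero, with $\bar J(2)\ge1$. For every learner, there are a data sequence and a comparator with $F_T=0$ and $J(\varepsilon)\le\bar J(\varepsilon)$ for all $\varepsilon>0$, such that
\[
 \E\Bigl[\sum_{t=1}^T\ell(\hat y_t,y_t)\Bigr]\ge\frac1{32}\Bigl(\int_2^\infty\sqrt{\bar J(\varepsilon)}\,d\varepsilon\Bigr)^2 .
\]
\end{theorem}
Apart from a constant factor, this differs from \eqref{eq:binary} only in the lower limit of integration, which is $2$ here and $1/128$ there. For $p$-variation classes, the bounds match up to constant factors.

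\begin{theorem}\label{thm:lb-var}
Let $p\ge1$, $\bar R\ge4$, and $\bar Q\ge\bar R^p$. For a learner, consider the supremum of $\E[\sum_t\ell(\hat y_t,y_t)]-F_T$ over all horizons, data sequences, and comparators with $R\le\bar R$ and $Q_p\le\bar Q$. The infimum of this quantity over learners is
\[
 \Theta(\bar R^{2-p}\bar Q)\ \text{ if }p<2,\qquad
 \Theta(\bar Q\log^2\bar R)\ \text{ if }p=2,\qquad
 \Theta(\bar Q)\ \text{ if }p>2,
\]
with constants depending only on $p$. The learner of Theorem~\ref{thm:main} attains these rates without knowing $p$, $\bar R$, or $\bar Q$.
\end{theorem}
The condition $\bar Q\ge\bar R^p$ reflects the fact that $Q_p\ge R^p$ for every comparator. The case $p=1$ shows that the factor $R$ cannot be removed from a bound stated in terms of radius and path length. The case $p=2$ rules out a bound of the form $F_T+O(1+Q_2)$.

\section{Conclusion}
The cost of tracking a comparator in online structured prediction is bounded by the square of its switching integral. One learner achieves this on any closed convex domain, and it is minimax optimal for every $p$-variation class in the binary problem.

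Several questions remain. Our absolute constant is large, and we have not tested the learner empirically. On bounded domains, OGD satisfies \eqref{eq:old} on every subinterval, and we have not proved an interval version of Theorem~\ref{thm:main}. The lower bounds use high-dimensional inputs and do not address the dependence on $\alpha$, $M$, or $\delta$. Finally, we do not claim that the bandit bounds are optimal.

\appendix

\section{Proof of Proposition~\ref{prop:ball}}\label{app:ball}
We run OGD with a geometric grid of learning rates \citep{zlz18} and mix the copies two at a time. Recursive mixing is also used by \citet{pas24}.

Let $v_t=\sum_{s\le t}\norm{\g_s}^2$. Level $i\ge0$ is \emph{dormant} in rounds $t\le4^{i-1}$, in which $\z^i_t=\bar\z^i_t=\bm0$, and \emph{active} afterwards. It starts its first active round with $\z^i_t=\bm0$ and $\omega^i_t=1/2$. In active rounds, it computes
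\begin{gather*}
 \bar\z^i_t=\omega^i_t\z^i_t+(1-\omega^i_t)\bar\z^{i+1}_t,\\
 \z^i_{t+1}=\Pi_{\{\norm{\z}\le1\}}\Bigl(\z^i_t-\frac{2^i\g_t}{\sqrt{v_t}}\Bigr),\qquad
 \omega^i_{t+1}=\Pi_{[0,1]}\Bigl(\omega^i_t-\frac{\ip{\g_t,\z^i_t-\bar\z^{i+1}_t}}{\sqrt{8v_t}}\Bigr).
\end{gather*}
The updates are skipped while $v_t=0$; such rounds contribute no regret. The output is $\z_t=\bar\z^0_t$. All vectors $\z^i_t$ and $\bar\z^i_t$ lie in the unit ball, and $O(1+\log t)$ levels are active in round $t$.

Recall the standard bound for OGD with non-increasing learning rates $\eta_t$ and gradients $\bm h_t$ on a set of diameter $D_0$ \citep{zin03}. On any interval ending at round $s$, its regret against a fixed point is at most $D_0^2/(2\eta_s)+\sum_t\eta_t\norm{\bm h_t}^2/2$, where the sum runs over the interval. Suppose that $\eta_t=c/\sqrt{v_t}$ and $\norm{\bm h_t}\le\kappa\norm{\g_t}$. Since $\sum_{t\le n}\norm{\g_t}^2/\sqrt{v_t}\le2\sqrt{v_n}$, the regret on any subinterval of $[n]$ against a sequence with at most $m$ pieces is at most
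\begin{equation}\label{eq:ogd}
 \Bigl(\frac{mD_0^2}{2c}+c\kappa^2\Bigr)\sqrt{v_n}.
\end{equation}

Let $i=\lceil\log_4m\rceil$, so that $\sqrt m\le2^i<2\sqrt m$. In the active rounds of level $i$, \eqref{eq:ogd} with $(D_0,c,\kappa)=(2,2^i,1)$ bounds the regret of $\z^i$ against $\ub$ by $(2m/2^i+2^i)\sqrt{v_n}\le3\sqrt{mv_n}$. There are fewer than $m$ dormant rounds, and by Cauchy--Schwarz they add at most $\sqrt{mv_n}$.

For each mixing weight $\omega^l$, \eqref{eq:ogd} with one piece and $(D_0,c,\kappa)=(1,1/\sqrt8,2)$ gives regret at most $\sqrt{8v_n}$ against both $0$ and $1$. Hence $\sum_t\ip{\g_t,\bar\z^l_t-\bar\z^{l+1}_t}$ and $\sum_t\ip{\g_t,\bar\z^l_t-\z^l_t}$ are at most $\sqrt{8v_n}$; both differences vanish while level $l$ is dormant. Telescoping over $l=0,\dots,i$ yields $\sum_t\ip{\g_t,\z_t-\z^i_t}\le(i+1)\sqrt{8v_n}$.

Finally, $(i+1)^2\le2m$. This is clear for $i=0$ and follows from $m\ge4^{i-1}+1$ for $i\ge1$. The total regret is therefore at most $(3+1+4)\sqrt{mv_n}$. \qed

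\section{Proof of Proposition~\ref{prop:sep}}\label{app:sep}
\textbf{Part 1.}\quad
Split $[T]$ into $2n^2$ blocks of $2n$ rounds. Let $\sigma_t=1$ in the first $n^2$ blocks and $\sigma_t=-1$ in the others. Let $\sigma'_t\in\{\pm1\}$ be constant on blocks and alternate between them. Set $(\x_t,y_t)=(\e_1/n,\sigma_t)$ for odd $t$ and $(\x_t,y_t)=(\e_2,\sigma'_t)$ for even $t$.

The comparator $\U_t=n\sigma_t\e_1+\sigma'_t\e_2$ has margin $y_t\ip{\U_t,\x_t}=1$ in every round, so $F_T=0$. It has $R\le n+1$ and $J(\varepsilon)\le2n^2$ for all $\varepsilon$. Approximating it by $n\sigma_t\e_1$ gives $J(\varepsilon)\le2$ for $\varepsilon\ge1$. Thus $\Phi_0\le2\sqrt2\,n$.

Now take any comparator and put $D=\max_{s,t\in[T]}\norm{\U_s-\U_t}$. A round with margin at most $1/2$ contributes at least $1/4$ to $F_T$. If $D\le n$, the first coordinate cannot take both a value above $n/2$ and a value below $-n/2$. All $n^3$ odd rounds of one half then have margin at most $1/2$, so $F_T\ge n^3/4$.

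If $D>n$, group the blocks into $n^2$ disjoint adjacent pairs. In each pair, either all $n$ even rounds of one block have margin at most $1/2$, or the second coordinate moves by more than $1$. Each pair therefore contributes at least $n/4$ to $F_T+DP_T$. In both cases, $F_T+DP_T\ge n^3/4=T/16$.

\textbf{Part 2.}\quad
Assumption~\ref{as:gap}(i) and $h(z)\le1+2|z|$ give $\bar\ell(\theta,1)=1-\bar\ell(\theta,-1)\ge\alpha-2|\theta|$. Let $n=T^{1/3}$ and $y_t=1$ for all $t$. The OGD iterates $\W_t$ are deterministic, so we may define the inputs from them. If $\norm{\W_t}<\alpha n/4$, put $\x_t=\e_1/n$ and $\U_t=n\e_1$. Otherwise, let $\x_t=\U_t$ be $\W_t/\norm{\W_t}$ rotated counterclockwise by a right angle. In both cases the comparator has margin $1$ and $|\ip{\W_t,\x_t}|\le\alpha/4$. Hence $F_T=0$ and $\bar\ell_t\ge\alpha/2$.

In a round of the second kind, the surrogate loss is $1$ and its gradient is $-2\x_t$, so $\eta_t\le1/2$. The update adds a vector of norm at most $1$ orthogonal to $\W_t$ and then projects radially. The norm of the iterate does not decrease, so all later rounds are also of the second kind. Its direction turns by an angle of at most $4/(\alpha n)$. The comparator therefore has path length at most $4T/(\alpha n)=4n^2/\alpha$ during this phase.

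The greedy approximation in Lemma~\ref{lem:var} gives $J(\varepsilon)\le2+4n^2/(\alpha\varepsilon)$. Approximating the second phase by zero gives $J(\varepsilon)\le2$ for $\varepsilon\ge1$. Since $R\le n$, we obtain $\Phi_0\le\sqrt2\,n+4n/\sqrt\alpha$. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}
Both proofs use the inputs $\x_t=\e_t\in\R^T$. Under independent uniform labels, every learner makes $T/2$ mistakes in expectation, so some fixed label sequence forces at least $T/2$. It remains to choose $T$ and to construct, for every label sequence, an admissible comparator with $y_t\ip{\U_t,\e_t}\ge1$ for all $t$. Such a comparator has $F_T=0$.

\subsection{Proof of Theorem~\ref{thm:lb-profile}}
Let $k^*$ be the largest $k\ge0$ with $\bar J(2^{k+1})\ge1$. For $0\le k\le k^*$, let $n_k$ be the largest power of two not exceeding $\bar J(2^{k+1})$. Put $A=\sum_{k=0}^{k^*}2^k\sqrt{n_k}$, and let $T$ be the largest power of two not exceeding $A^2$. Then $T\ge n_0\ge n_1\ge\cdots$, so the partitions of $[T]$ into $n_k$ equal intervals exist and are nested. Let $I_k(t)$ be the interval of the $k$th partition that contains $t$, and define
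\[
 \ub^k_t=\frac{2^k}{\sqrt{T/n_k}}\sum_{s\in I_k(t)}y_s\e_s,\qquad \U_t=\sum_{k=0}^{k^*}\ub^k_t .
\]
We have $\norm{\ub^k_t}=2^k$ and $y_t\ip{\U_t,\e_t}=A/\sqrt T\ge1$.

The sequence $\sum_{j\ge k}\ub^j_t$ is within $2^k-1$ of $\U_t$. By nestedness, it has at most $n_k$ switches, counting the initial one from $\bm0$. For $2^k-1\le\varepsilon<2^{k+1}-1$, this gives $J(\varepsilon)\le n_k\le\bar J(2^{k+1})\le\bar J(\varepsilon)$. For $\varepsilon\ge2^{k^*+1}-1$, we have $J(\varepsilon)=0$. Finally,
\[
 \int_2^\infty\sqrt{\bar J(\varepsilon)}\,d\varepsilon\le\sum_{k=0}^{k^*}2^{k+1}\sqrt{2n_k}=2\sqrt2\,A,
\]
and the claim follows from $T/2\ge A^2/4$. \qed

\subsection{Proof of Theorem~\ref{thm:lb-var}}
The upper bounds follow from \eqref{eq:binary} and Lemma~\ref{lem:var}.

\textbf{The case $p\ne2$.}\quad
Split $T=nm$ rounds into $n$ blocks of length $m$, and let $\U_t$ be the sum of $y_s\e_s$ over the block containing $t$. All margins equal $1$, and $R=\sqrt m$. Along any subsequence there are at most $n$ nonzero increments, each of norm at most $\sqrt{2m}$. Thus $Q_p\le n(2m)^{p/2}$.

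For $p<2$, take $m=\lfloor\bar R^2/2\rfloor$ and $n=\lfloor\bar Q/\bar R^p\rfloor$, which gives $T\ge\bar R^{2-p}\bar Q/8$. For $p>2$, take $m=1$ and $n=\lfloor2^{-p/2}\bar Q\rfloor$, which gives $T\ge2^{-p/2-1}\bar Q$. In both cases $R\le\bar R$ and $Q_p\le\bar Q$.

\textbf{The case $p=2$.}\quad
Here all scales must contribute to the margin without their variations adding up, so we replace blocks with sliding windows. For an integer $m\ge1$, let $\Lambda_m(s)=\max\{1-|s|/m,0\}$ for $s\in\mathbb Z$. In $\ell_2(\mathbb Z)$,
\[
 \norm{\Lambda_m}^2\le\sum_s\Lambda_m(s)=m,\qquad \norm{\Lambda_m(\cdot+1)-\Lambda_m}^2=\frac2m .
\]
Nonnegativity of $\Lambda_m$ and the triangle inequality therefore give, for every integer $r\ge1$,
\[
 \norm{\Lambda_m(\cdot+r)-\Lambda_m}\le\sqrt2\,\min\{\sqrt m,\ r/\sqrt m\}.
\]
Let $H=\lfloor\log_2\bar R\rfloor\ge2$, and define
\[
 \kappa=\frac1H\sum_{k=0}^{H-1}\Lambda_{4^k},\qquad \U_t=\sum_{s=1}^T\kappa(t-s)\,y_s\e_s\quad(t\in[T]).
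\]
All margins equal $\kappa(0)=1$, and $\norm{\U_t}\le2^H/H\le\bar R/2$. For $t,t+r\in[T]$, splitting the following sum at $2^k=\sqrt r$ gives
\[
 \norm{\U_{t+r}-\U_t}\le\frac{\sqrt2}H\sum_{k\ge0}\min\{2^k,\ r2^{-k}\}\le\frac{4\sqrt{2r}}H .
\]
Along any subsequence, the time differences add up to at most $T$, and at most one increment starts from $\U_0=\bm0$. Hence $Q_2\le\bar R^2/4+32T/H^2$.

Take $T=\lfloor3\bar QH^2/128\rfloor$, which is at least $1$ because $\bar Q\ge16$ and $H\ge2$. Then $Q_2\le\bar Q/4+3\bar Q/4=\bar Q$, and $T/2\ge3\bar QH^2/512=\Omega(\bar Q\log^2\bar R)$. \qed

\end{document}
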